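# Learning Input Grammars Under Every Bubble Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a user of Arvada, the bubble-and-merge grammar learner, can supply enough examples that the order of bubbles stops mattering. We study the algorithm with exact merge checks, and call a sample *order-proof* if every run on it, or on any larger sample, learns the target exactly. Every regular language has an order-proof sample. However, no computable function of the automaton size bounds the length of its words, and finding one is Turing-equivalent to the halting problem. Beyond regular languages, no amount of data need suffice: a language with a start marker and an ignored blank has an order-proof sample if and only if it is regular.

## I. Introduction

Many tools learn the input grammar of a program from valid examples and a black-box parser. Arvada, due to Kulkarni, Lemieux, and Sen [1], does so by growing parse trees. It *bubbles* a sequence of sibling nodes under a new node, and keeps the node if its label can be soundly *merged* with another. An accepted bubble is never undone, so order matters: on one benchmark in [1], the F1 score ranges from 0.14 to 0.55 between runs.

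The theory in [1] concerns the best order, and later tools fix an order by heuristics [2], [3]. In this paper we ask about the remedy available to the user: *can more examples make every order succeed?* To our knowledge this has not been asked for bubbling. For state merging in finite automata, the answer is yes [4]. For bubble-and-merge it is quite different. Our contributions are:

- We prove that every regular language has a finite sample on which all orders succeed.
- We prove that such samples can require uncomputably long words, even when a good order needs only words of linear length.
- We prove that, among languages with a start marker and a blank, only the regular ones have such a sample.
- We give a sample that exercises every target rule but on which no order succeeds. This corrects the Existence Theorem of [1].

## II. Motivating Example

Let $D$ be the set of nonempty words over `(`, `)` and the blank `␣` whose brackets are balanced.

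### A. Four examples that always work

Suppose the sample contains `␣`, `␣␣`, `()` and `(␣)`. Arvada begins by making all valid merges. The only one joins the root label $t_0$ with the label of `␣`. Whatever nodes are inserted later, the four trees show that $t_0$ derives `␣`, $t_0t_0$, `()` and $(t_0)$. So every run learns $D$.

### B. Effect of a start marker

Now prefix every word with a reserved symbol `⊢`. Suppose the sample contains `⊢(())` and a copy padded with blanks. Arvada may bubble `⊢(` together with `⊢(␣` and merge them into a label $P_1$, since they differ only by a blank. It may then merge $P_1$`(` with $P_1$`(␣`, and continue to the right.

Every step is sound, but no node ever spans just the inner `()`. If all examples are treated this way, the output is a finite automaton written as a grammar. We will see that no choice of examples rules this out.

## III. Technique

We first fix the algorithm and then define the property of interest. The oracle accepts a nonempty language $L$ of nonempty words. A *sample* is a finite nonempty subset of $L$, and $L_{\le N}$ is the set of words of $L$ of length at most $N$.

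### A. Main Algorithm

Arvada keeps one tree per example. Initially each root has label $t_0$, and its children are *character nodes*, one labelled $t_c$ above each letter $c$. Each inner node, with its children, contributes a rule to the *induced grammar*. We write $\mathcal L(A)$ for the language of label $A$.

A forest is *sound* if its grammar generates a subset of $L$. A *merge* identifies two labels, and is *valid* if the result is sound. To *close* a forest is to make valid merges until none remains.

A *bubble* is a sequence $\sigma$ of at least two labels that occurs as a proper factor of some child list. Applying it places a new node, with a fresh label $t_\sigma$, over its occurrences in all child lists, leftmost first and without overlap. A *step* is one of the following.

1. **1-bubble.** Apply a bubble and merge $t_\sigma$ with an old label. If no such merge is valid, a *partial merge* may instead give the label $t_\sigma$ to some nodes of a label whose rules are all single letters.
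2. **2-bubble.** Apply two distinct bubbles that have disjoint or nested occurrences, the longer first, and merge their labels.

The result must be sound, and it is then closed. A *run* closes the initial forest and takes steps until none is possible. The choices of bubbles and merge partners are unrestricted. Runs terminate, because each step decreases $\sum\max(0,k-2)$, where $k$ ranges over the lengths of all child lists. A run *succeeds* if its final grammar generates $L$.

### B. Order-Proof Samples

A sample $S$ is **order-proof** if every run on every sample containing $S$ succeeds. Quantifying over larger samples is the usual convention for characteristic samples [5]. It says that further valid examples cannot hurt.

## IV. Evaluation

We answer four questions by proof. Complete proofs are in the Appendix.

- **RQ1.** Do regular languages have order-proof samples?
- **RQ2.** How long must the examples be?
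- **RQ3.** What happens for nonregular languages?
- **RQ4.** Does exercising every rule guarantee at least one good order?

### A. Regular Languages

**Sufficiency Theorem:** *Every regular language has an order-proof sample. The number of words needed is bounded by a computable function of the size of a DFA for the language.*

**Proof Outline:** A final forest has boundedly many labels and boundedly long child lists. So only finitely many grammars can be output, and one word excludes each wrong one.

### B. Length of the Examples

**Uncomputability Theorem:** *Let $f$ be computable, with $f(n)\ge 2n$. For some $n$ there is an $n$-state DFA, over at most $2n$ letters, whose language $L$ has both a successful run and a failing run on $L_{\le f(n)}$. In particular, every order-proof sample for $L$ contains a word longer than $f(n)$.*

*Moreover, computing an order-proof sample from a DFA is Turing-equivalent to the halting problem.*

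**Proof Outline:** The words of $L$ encode attempted tilings of a rectangle, correct or not. A bad order builds each example's tree around its first tiling error. The resulting grammar generates only words with an error. Only a correct tiling in the sample prevents this, and the smallest one can be uncomputably large.

### C. Nonregular Languages

A letter $\vdash$ is a *start marker* if it occurs in each word of $L$ exactly once, at the start. Another letter $b$ is a *blank* if $uv\in L\iff ubv\in L$ for all $v$ and all nonempty $u$.

**Marker Theorem:** *Let $L$ have a start marker and a blank. Every sample is contained in one on which some run, using only bubbles of length at most three, outputs a regular language. Hence $L$ has an order-proof sample if and only if it is regular.*

**Proof Outline:** Padded copies of the examples supply a merge partner for every prefix, as in Section II-B.

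The mirror argument covers end markers. The theorem also shows that it is undecidable whether a context-free language has an order-proof sample. Adding a fresh marker and blank preserves regularity and nonregularity, and regularity is undecidable [6].

### D. The Best Order

**Coverage Proposition:** *There are a grammar and a sample exercising all its rules on which every run fails. This remains true if partial merges are allowed between arbitrary labels.*

The Existence Theorem of [1] asserts that a successful order always exists in this situation. Its proof treats a bubble as acting only at chosen occurrences, whereas the algorithm replaces all of them.

## V. Discussion and Threats to Validity

Like the analysis in [1], we assume exact merge checks. We also omit pre-tokenization. Exactness costs nothing in the Uncomputability Theorem, because in those languages a single candidate string decides whether a merge is valid.

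Algorithm 1 of [1] closes the forest only at the start. Our failing runs do not need the later closings. The Sufficiency Theorem needs one closing pass at the end, which TreeVada [2] performs. It also needs bubble length to be uncapped.

Our results concern the worst order, and do not estimate failure probabilities under the ranking heuristics of [1]. The failing run in the Uncomputability Theorem uses long bubbles early. We do not know whether always taking a shortest acceptable bubble gives a computable bound.

The Marker Theorem needs the marker, by Section II-A. We do not know whether it needs the blank.

## VI. Related Work

Learning grammars by grouping and merging goes back at least to Stolcke and Omohundro [7]. TreeVada [2] documents runs in which Arvada gets stuck, and responds by pre-structuring trees along brackets. XVada [3] also strips optional whitespace. Both changes interfere with the run in our Marker Theorem, but their support is empirical. V-Star [8] proves exact learning for visibly pushdown languages, using equivalence queries.

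The closest result is that of García et al. [4], whose state-merging learner identifies regular languages under every merge order. Câmpeanu, Sântean, and Yu [9] show that every sufficiently large NFA for a given language has mergeable states. The Sufficiency Theorem carries their finiteness idea over to trees, where rule length must also be bounded. For automata the resulting sample is computable, since inclusion is decidable. We show that bubbling loses this property.

Recognizing faulty computations by a context-free grammar is an idea of Hartmanis [10], and it underlies the nonrecursive trade-offs of Meyer and Fischer [11]. What is new here is that Arvada can be led to such a grammar, although every bubble acts globally and every valid merge is made. De la Higuera's lower bound for context-free grammars [5] arises because short examples cannot distinguish the targets. Ours has a different source: regular targets can be learned in polynomial time from a transition-covering sample and membership queries [12].

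## VII. Conclusion

More examples can make bubble order irrelevant for every regular language, but no algorithm can bound how long they must be. For nonregular languages with a marker and a blank, no examples suffice. An exactness guarantee for those languages must therefore restrict the order or change the operations.

## References

[1] N. Kulkarni, C. Lemieux, K. Sen, "Learning highly recursive input grammars," ASE, 2021. arXiv:2108.13340.

[2] M. R. Arefin, S. Shetiya, Z. Wang, C. Csallner, "Fast deterministic black-box context-free grammar inference," ICSE, 2024.

[3] M. R. Arefin, N. Arefin, S. Rahman, C. Csallner, "Toward inferring accurate context-free grammars for big languages in a black-box setting," arXiv:2607.08959, 2026.

[4] P. García, M. Vázquez de Parga, G. I. Álvarez, J. Ruiz, "Universal automata and NFA learning," *Theoret. Comput. Sci.* 407, 2008.

[5] C. de la Higuera, "Characteristic sets for polynomial grammatical inference," *Machine Learning* 27, 1997.

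[6] Y. Bar-Hillel, M. Perles, E. Shamir, "On formal properties of simple phrase structure grammars," *Z. Phonetik Sprachwiss. Kommunikationsforsch.* 14, 1961.

[7] A. Stolcke, S. Omohundro, "Inducing probabilistic grammars by Bayesian model merging," ICGI, 1994.

[8] X. Jia, G. Tan, "V-Star: Learning visibly pushdown grammars from program inputs," PLDI, 2024.

[9] C. Câmpeanu, N. Sântean, S. Yu, "Mergible states in large NFA," *Theoret. Comput. Sci.* 330, 2005.

[10] J. Hartmanis, "Context-free languages and Turing machine computations," *Proc. Sympos. Appl. Math.* 19, 1967.

[11] A. R. Meyer, M. J. Fischer, "Economy of description by automata, grammars, and formal systems," SWAT, 1971.

[12] D. Angluin, "A note on the number of queries needed to identify regular languages," *Inform. Control* 51, 1981.

[13] D. Giammarresi, A. Restivo, "Two-dimensional languages," *Handbook of Formal Languages*, vol. 3, 1997.

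## Appendix: Proofs of the Theorems

### A. Definitions

**Congruence.** Words $x,y$ are *congruent* if $uxv\in L\iff uyv\in L$ for all $u,v$. Let $\eta$ map each word to its class in the syntactic monoid $M$. Then $L=\eta^{-1}(\eta(L))$, and $M$ is finite when $L$ is regular.

We use two immediate facts throughout.

- In a sound forest, if a node labelled $A$ has context $(u,v)$ in its example, then $u\,\mathcal L(A)\,v\subseteq L$.
- Applying a bubble $A_1\cdots A_k$ preserves the languages of old labels, and gives the new label the language $\mathcal L(A_1)\cdots\mathcal L(A_k)$.

The remaining definitions serve the Uncomputability Theorem.

**Tilings.** An *instance* consists of a finite tile set, the allowed horizontal and vertical neighbor pairs, and the tiles allowed on each of the four borders. It is *solvable* if some rectangle can be tiled accordingly. The halting problem reduces to solvability, by the standard encoding of machine configurations as rows (see [13]).

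**Cells.** Consider the words $R_1\#R_2\#\cdots\#R_k$ with $k\ge1$, where each $R_i$ is a nonempty row obeying the horizontal and side constraints. Odd rows are written left to right and even rows right to left. Row $R_1$ uses top-border tiles and $R_k$ uses bottom-border tiles. These words form a regular language. Annotate each letter with:

- the state that a fixed DFA for this language reaches after reading it;
- the parity of its position;
- its *row parity*, the parity of the number of $\#$'s up to and including it;
- for a tile, whether it is first and whether it is last in its written row.

Annotated letters are *cells*, and correctly annotated words are *cell words*. A sequence of cells is a cell word exactly when its first cell, its last cell, and each adjacent pair are allowed.

**Defects.** A pair $(x,y)$ of tile cells is *bad* if $x$ may not lie above $y$, or if exactly one of "$x$ is first" and "$y$ is last" holds. A *defect* is a factor $x\alpha\#\beta y$ in which $(x,y)$ is bad and $\alpha,\beta$ are $\#$-free and of equal length.

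If adjacent rows differ in length, the far end of the shorter one gives a defect. If their lengths agree, cells equidistant from the separator lie in one column. Thus an instance is solvable exactly when some cell word has no defect.

**The language.** Build a graph with *main vertices* $s$, $t$, and $x^-,x^+$ for each cell $x$. Its *links* are:

- $x^-\to x^+$ for each cell;
- $x^+\to y^-$ for each allowed adjacent pair;
- $s\to x^-$ for each allowed first cell, and $x^+\to t$ for each allowed last cell.

Replace each link by two paths of two edges, each through its own fresh middle vertex. The alphabet is the edge set, and $L$ is the set of walks from $s$ to $t$. The vertices and a dead state form a DFA with $n$ states and at most $2n$ letters.

A *route* is a nonempty sequence of consecutive links. A *spelling* of it chooses one path per link. Each word of $L$ is a spelling of the route of a cell word. A sample is *balanced* if it contains all spellings of its words. In particular, $L_{\le N}$ is balanced.

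The *type* of a walk is its pair of endpoints. An occurrence of a route in an example is *raw* if its character nodes are consecutive siblings.

### B. Proofs

**Merge Lemma:** *For any $L$, if labels $A,B$ of a sound forest satisfy $\eta(\mathcal L(A))=\eta(\mathcal L(B))$, then merging them is valid.*

**Proof:** Assign to each label $X$ the set $\eta(\mathcal L(X))$, computed before the merge. This assignment remains well defined after the merge. For each rule, the product of the sets on the right is contained in the set on the left, where a letter $c$ contributes $\{\eta(c)\}$. By induction on derivations, every generated word has its image in the root's set. That set lies in $\eta(L)$. ∎

**Proof of the Sufficiency Theorem:** Let $m=2^{|M|}$, and consider the final forest of any run on any sample. It is closed, so by the Merge Lemma it has fewer than $m$ labels.

Suppose some child list $A_1\cdots A_k$ has $k\ge m+2$. It has at least $m$ prefixes of lengths $2,\dots,k-1$, and the language of each has a nonempty image in $M$. Two of these images coincide. Those prefixes are distinct nested bubbles, and by the Merge Lemma they form a valid 2-bubble. This contradicts finality.

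So, up to renaming, every output belongs to the finite set $\mathcal F$ of grammars with fewer than $m$ nonterminals and right-hand sides of length at most $m+1$. For each grammar in $\mathcal F$ that misses a word of $L$, put one such word in $S$. Add an arbitrary word of $L$.

A run on a sample containing $S$ outputs a member of $\mathcal F$ that generates all of $S$. That grammar therefore misses no word of $L$. It is also sound, so the run succeeds. Finally, $|S|\le|\mathcal F|+1$. ∎

In the next three lemmas, $L$ is the language of a tiling instance.

**Type Lemma:** *In a sound forest each label derives walks of a single type. Two labels can be merged exactly when their types agree.*

**Proof:** The context of any node fixes the endpoints of every word that can replace it. This gives the first claim, and shows that a valid merge requires equal types. Conversely, walks of equal type are congruent, so the Merge Lemma applies. ∎

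In a closed forest we may therefore name labels by their types.

**Carving Lemma:** *Take a closed sound forest on a balanced sample. Suppose its tree shapes do not depend on spelling, and all inner nodes other than character nodes run between main vertices. Let $r$ be a route that has raw occurrences, and suppose these are pairwise disjoint proper factors of their child lists. Then some sequence of steps creates a node over each of them and creates no other node.*

**Proof:** The type of an edge contains a middle vertex and is shared by no other edge. So each character label is used only for its own edge, and bubbling a spelling affects exactly its raw occurrences. Every spelling of $r$ has one, since the sample is balanced.

If no label has the type of $r$, apply two spellings as a 2-bubble. Apply all remaining spellings as 1-bubbles, merging each with the label of that type. These merges are valid by the Type Lemma. ∎

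We call this *carving* $r$. The initial forest satisfies the lemma's hypotheses on forests, and carving preserves them.

**Defect Lemma:** *If every word of a balanced sample has a defect, then some run on it outputs a grammar all of whose words have a defect.*

**Proof:** *Planned trees.* Take an example with $\ell$ cells. Name its main vertices $s,1^-,1^+,\dots,\ell^-,\ell^+,t$, and write $[p,q]$ for a subwalk. A defect is determined by its right end. Let the *first* defect be the one ending earliest, occupying positions $i,\dots,j$ with separator at $c$. Put $h=j-c$ and
$$E_d=[(c-d)^-,(c+d)^+],\qquad O_d=[(c-d)^-,(c+d-1)^+].$$
Thus $E_0$ is a link and $E_h=[i^-,j^+]$. Call $[k^-,(k+1)^-]$ a *minus-hop* and $[k^+,(k+1)^+]$ a *plus-hop*. Each hop has two links.

We plan a binary tree whose root has children $[s,j^+]$ and $[j^+,t]$. Its other nodes, above the character nodes, are as follows.

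| Group | Node | Children |
|---|---|---|
| 1 | $[s,j^+]$ | $[s,i^-]$ and $E_h$ |
| 2 | $[k^+,t]$, $j\le k<\ell$ | a plus-hop and $[(k+1)^+,t]$ |
| 3 | $E_h$ | $O_h$ and a plus-hop |
| 4 | $[s,k^-]$, $1<k\le i$ | $[s,(k-1)^-]$ and a minus-hop |
| 5 | $E_d$, $1\le d<h$ | $O_d$ and a plus-hop |
| 5 | $O_d$, $1\le d\le h$ | a minus-hop and $E_{d-1}$ |
| 6 | the minus-hops above | two links |
| 7 | the plus-hops above | two links |
| 8 | all links | two character nodes |

*The run.* Carve the routes of the planned nodes of all examples, group by group, and longest first within a group. We claim that, when a route is carved, each of its raw occurrences is a planned node of the current group.

Granting this inductively, only planned nodes are created, and parents precede children. So each planned node is raw, and a proper factor of its child list, when its turn comes. Distinct planned nodes of equal length are disjoint. Hence the Carving Lemma applies. We check the claim for each group.

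- **Group 1.** The route starts at $s$, so it occurs only as a prefix. Any example with that prefix has the same first defect.
- **Group 2.** The route starts at a plus vertex and ends at $t$. After group 1, a raw occurrence cannot cross $j^+$.
- **Group 3.** Raw stretches to the right of $j^+$ now have at most three links, while the route has at least five. So the occurrence is a defect inside $[s,j^+]$, and must be the first defect.
- **Group 4.** The route starts at $s$ and ends at a minus vertex. After group 3, a raw occurrence cannot cross $i^-$.
- **Group 5.** Outside $E_h$, any raw stretch with more than two links now has exactly three and contains $s$ or $t$. The route has at least three links and contains neither vertex, so the occurrence lies in $E_h$. Both contain exactly one separator, so the occurrence is some $E_d$ or $O_d$. It is not $E_h$, since the route would then be an earlier defect in the example it came from.
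- **Groups 6 and 7.** The maximal raw stretches are now planned links, planned hops, and the three-link nodes $[s,2^-]$, $[(\ell-1)^+,t]$ and $O_1$. The only unplanned hop in any of these is the plus-hop in $O_1$. It overlaps a planned minus-hop, so it is no longer raw after group 6.
- **Group 8.** Every link is planned.

Afterwards every node has at most two children. No bubble exists, so the run has ended.

*The output.* The end cells of $E_d$ and $O_d$, for $d\ge1$, differ in row parity. So these nodes share no type with a link. By inspection of the table, labels of the forms $(x^-,x^+)$ and $(x^+,y^-)$ occur only on links, and those of the forms $(x^-,y^-)$ and $(x^+,y^+)$ only on hops. Each such label derives only spellings of its own route.

The other labels $(x^-,y^+)$ occur only on $E$-nodes if $x$ and $y$ have equal position parity, and only on $O$-nodes otherwise. A rule of an $E$-label appends one tile cell to a word of an $O$-label. A rule of an $O$-label prepends one tile cell to a word of an $E$-label or to a lone separator. By induction on derivations, both kinds of label derive only walks with cells $\alpha\#\beta$, where $\alpha,\beta$ are $\#$-free and $\alpha$ is nonempty. Moreover, $|\alpha|=|\beta|$ for $E$-labels, and $|\alpha|=|\beta|+1$ for $O$-labels.

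Every root rule uses a label $(s,y^+)$. Such labels occur only in group 1, so their rules have the form
$$(s,y^+)\to(s,x^-)\,(x^-,y^+),$$
where $(x,y)$ is bad and $(x^-,y^+)$ is an $E$-label. Every word of that $E$-label is a defect. ∎

**Proof of the Uncomputability Theorem:** Some solvable instance has no defect-free word in $S=L_{\le f(n)}$, since otherwise searching this set would decide solvability. Its language contains a defect-free word, so the Defect Lemma gives a failing run on $S$. No subset of $S$ is therefore order-proof.

For a successful run, carve all proper prefix routes with at least two links, longest first, and then all links. This yields binary trees. Each link $p\to q$ on a walk from $s$ to $t$ lies on one of length less than $2n$, so it occurs in $S$. Hence $(p,q)$ derives both spellings of that link, and for $p\ne s$ the grammar contains $(s,q)\to(s,p)(p,q)$. These rules generate $L$.

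Next, take any instance. If its language is empty, it is unsolvable. Otherwise, take an order-proof sample. If the instance is solvable, this sample contains a defect-free word, or else adding all spellings would give a failing run. If it is unsolvable, no such word exists. So computing order-proof samples decides the halting problem.

Conversely, a halting oracle decides which grammars in $\mathcal F$ miss a word of a given regular language. Searching for those words produces the sample of the Sufficiency Theorem. ∎

**Proof of the Marker Theorem:** *The sample.* All blanks are congruent to each other, and to no other letter. For each non-blank $a$ and blank $b$, choose a context $(u,v)$ such that exactly one of $uav,ubv$ lies in $L$. Add that word to the given sample, and call the result $S$.

For $w\in S$, let $\hat w$ be $w$ with two blanks inserted after every letter. We run on $S\cup\{\hat w:w\in S\}$, and make no partial merges.

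Call a node *marked* if its yield contains $\vdash$. By soundness, marked and unmarked nodes never share a label. By the choice of $S$, neither do blank and non-blank character nodes. So, by the Merge Lemma, the initial closing gives all blanks one label $B$. We will create only marked nodes, so $B$ always derives only blanks. Since $xb$ is congruent to $x$ for every nonempty $x$ and blank $b$,
$$\eta(X\,\mathcal L(B))=\eta(X)\quad\text{for every set }X\text{ of nonempty words.}\tag{1}$$

*The invariant.* Each root will have a marked first child, its *head*, followed by character nodes, its *rest*. A tree is *open* if its rest has length at least two. Rests only lose prefixes, so trees never reopen. We maintain the following, which holds initially.

> If the tree of $w\in S$ is open, then the trees of $w$ and $\hat w$ have the same head label, and their rests agree after deleting blanks.

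Closing preserves this. While an open tree exists, we take one of two steps.

*Case 1: the rest of some open tree starts with a blank.* Let $P$ be its head label. Apply the bubble $PB$ and merge it with $P$. This is valid by (1) and the Merge Lemma. It keeps head labels and removes only blanks from rests, so the invariant holds.

*Case 2: otherwise.* Choose an open tree, with head label $P$ and next label $C\ne B$. Suppose the tree of some $w\in S$ is open. Its rest starts with a non-blank $a$. The rest of $\hat w$ then contains $a$ followed by two blanks, so that tree is open too, and its rest must also start with $a$.

Thus, whether the chosen tree is an original or a padded copy, some root has a child list starting with $PCBB$. So $PC$ and $PCB$ are nested bubbles. Apply them as a 2-bubble, which is valid by (1) and the Merge Lemma.

For each open $w\in S$, the trees of $w$ and $\hat w$ either both start with $PC$ or neither does. If both do, they get the same new head label, and each rest loses the same non-blank letter and possibly a blank. The invariant holds again.

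*The output.* Each step shortens some rest, so eventually no tree is open. Every node then has at most two children, and the run has ended. All rules have the form
$$X\to YC,\qquad X\to Y,\qquad X\to{\vdash},\qquad\text{or}\qquad C\to c,$$
where $X,Y$ are marked labels and $C$ is unmarked. Substituting letters for the unmarked labels gives a left-linear grammar, so the output language is regular.

Hence a nonregular $L$ has no order-proof sample. The converse is the Sufficiency Theorem. ∎

**Proof of the Coverage Proposition:** Take the grammar
$$Z\to 1Aa1\mid 2A2\mid 3aB3\mid 4B4,\qquad A\to ab\mid cd,\qquad B\to ba\mid ef.$$
The sample $\{1aba1,\ 2cd2,\ 3aba3,\ 4ef4\}$ exercises every rule. The other words of $L$ are $1cda1$, $2ab2$, $3aef3$ and $4ba4$.

Suppose a proper factor of an example is replaced by a different factor of an example, and the result lies in $L$. An end digit survives, so the result is the other word with that digit. None of
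$$1cd,\ cda,\ 2ab,\ ab2,\ aef,\ ef3,\ 4ba,\ ba4$$
occurs in the sample. So the replacement exchanges $ab$ with $cd$, or $ba$ with $ef$. Apart from whole examples, these are the only pairs of distinct yields that can share a label.

Hence no initial merge is valid, and a first step must bubble $(ab,cd)$ or $(ba,ef)$. Merging the first pair generates $3cda3\notin L$, and merging the second generates $1aef1\notin L$. So no step is possible, and the run fails.

If a merge may involve only some nodes of each label, one of these pairs can be accepted. Suppose it is $(ab,cd)$. Both occurrences of $aba$ then have a node over $ab$, so no node ever has yield $ba$. By induction on derivations, every generated word arises from an example by exchanging $ab$ and $cd$. This excludes $4ba4$. Symmetrically, starting with $(ba,ef)$ excludes $2ab2$. ∎
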